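\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\let\theta\vartheta
\let\phi\varphi
\let\eps\varepsilon
\newcommand{\R}{\mathbb R}
\newcommand{\dt}{\partial_t}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\ob}{\overline\omega}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[1]{\medskip\noindent{\bf #1.}\quad}

\title{A geometric condition for steering the diffuse interface\\
of a phase field system with a singular potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
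We consider the Caginalp system with a singular potential, such as the
logarithmic or the double obstacle one, in a smooth convex domain of $\R^3$.
The control is a heat source of unrestricted size acting in a smooth interior
subset, the heater. We ask for which moving fronts the diffuse interface can be
kept arbitrarily close to the front, uniformly on compact subsets of the open
space--time cylinder, with the two phases on prescribed sides. We introduce a
condition of geometric optics that involves only the domain, the heater and the
position of the front at each single time. We prove that it is sufficient, and
that it is necessary except where the front moves as the zero set of a solution
of the heat equation. For fronts with nowhere analytic time sections the
condition is thus a characterization, independent of the potential and of the
initial data. Among these fronts, a connected heater steers exactly those that
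are joined to it at all times through the front itself and the wall. Two separate
heaters can steer a $C^2$-open family of shapes without touching them, at any
speed.

\vskip3mm
\noindent{\bf Key words:} Phase field system, singular potentials, interface
control, geometric control condition, eikonal equation, Runge approximation.

\vskip3mm
\noindent{\bf AMS (MOS) Subject Classification:} 80A22, 35K55, 93B05, 35F21.
\end{abstract}

\section{Introduction}

The subject of this article is the controlled Caginalp system (see \cite{Cag,BS})
\begin{equation}\label{caginalp}
 \dt\theta-\Delta\theta+\dt\phi=mu
 \quad\hbox{and}\quad
 \dt\phi-\Delta\phi+\mathcal W'(\phi)=\theta
 \quad\hbox{in }Q:=(0,T)\times\Omega .
\end{equation}
The unknowns are the relative temperature $\theta$ and the order
parameter~$\phi$. The function $u$ is the control, and the weight $m$ is positive
in an open set $\omega$, the heater, and zero elsewhere. We work with potentials
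that confine $\phi$ to $[-1,1]$. The main examples are the logarithmic and the
double obstacle potentials
\[
 \mathcal W_{log}(r)=(1+r)\ln(1+r)+(1-r)\ln(1-r)-cr^2,
 \qquad
 \mathcal W_{obs}(r)=I_{[-1,1]}(r)-cr^2 .
\]
For the latter, the phase equation is read as an inclusion. On the wall
$\Gamma:=\partial\Omega$ we impose $\theta=0$ and $\partial_n\phi=0$.

Colli, Gilardi, Marinoschi and Rocca \cite{CGMR} proposed to use $u$ to bring the
diffuse interface
\[
 E_\eps(\phi):=\{(t,x)\in Q:\ |\phi(t,x)|\le\eps\}
\]
near a given set $E\subset Q$. They measured the mismatch by the volume of the
symmetric difference of the two sets. After regularizing this cost, they proved
that optimal controls exist in a box and derived first order conditions. Such
results describe the best control, but they do not tell whether it comes anywhere
near its goal.

Our aim is to determine which goals can be approached when no bound is put on the
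control. We take for $E$ a moving front that separates a prescribed liquid region
from a prescribed solid one, and we understand closeness uniformly. We call the
front \emph{enforceable} if one can obtain $\phi>\eps$ in the liquid and
$\phi<-\eps$ in the solid at \emph{every} point outside an arbitrarily small
neighborhood of $E\cup\partial Q$. This makes the cost of \cite{CGMR} arbitrarily
small. It also forbids stray droplets and filaments, which a volume cost hardly
detects.

The answer is geometric, and it combines two mechanisms. First, any part of the
front or of the wall that is connected to the heater at time $t$ acts as an
additional heater at that time. Second, the enlarged heater $A(t)$ reaches the
rest of the body along straight rays. Our \emph{ray condition} asks for a
solution of the eikonal equation $|\nabla\psi|=1$ outside $A(t)$ whose
characteristics join every point to $A(t)$ and never pass through the front.
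Typically $\psi(x)=\max_{y\in A(t)}(a(y)-|x-y|)$ for some weight~$a$, and the two
phases are the cells of a weighted Voronoi diagram generated by the hot and the
cold parts of $A(t)$.

For a smooth convex $\Omega\subset\R^3$, a smooth heater $\omega\Subset\Omega$,
and fronts of zero measure that border both phases, we prove the following.
\begin{itemize}
\item If the ray condition holds at every time, the front is enforceable
(Theorem~\ref{Suff}).
\item If the front is enforceable, then wherever the ray condition fails the front
moves as the zero set of a solution of the heat equation (Theorem~\ref{Nec}).
\end{itemize}
Hence the ray condition is necessary and sufficient for fronts with nowhere
analytic time sections. The analytic exception does occur (Example~\ref{Exc}). The
condition does not involve the potential, the initial data, the threshold $\eps$
or the speed of the front. Our controls are very large and we do not estimate
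them. Nonconvex domains and the quartic potential are not treated.

Let us compare this with earlier work. Optimal control problems aimed at the
interface appear in \cite{CGMR,CMR} and, numerically, in \cite{Wod}. Sliding mode
laws acting in the whole body are studied in \cite{BCGMR}. The controllability
results of \cite{Barbu,ABDK,GP} use localized controls, but they concern the state
at the final time and are either local or restrict the growth of the nonlinearity.
Tracking during a whole time interval has been studied for linear parabolic
equations, the output being a boundary flux \cite{BZ} or point values in one
dimension \cite{ABM}. Sign constraints on the state are known to obstruct fast
control of the heat equation \cite{LTZ}. The closest work in spirit is \cite{EGP},
where parabolic Runge theorems, going back to \cite{Jones}, produce solutions
whose level sets have a component near a prescribed surface. Other components are
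not excluded there, and excluding them is what brings in the geometry. Runge
approximation was used to move fluid patches in \cite{GH}. Conditions on rays are
classical for the wave equation \cite{BLR}. We know of no earlier one for the
placement of a parabolic interface.

The proofs borrow the duality argument behind Runge's theorem, the logarithmic
asymptotics of \cite{Var,EI}, and a selection of times modeled on Borel's growth
lemma (see \cite{Hay}). The main difficulty is necessity, since nothing is known
about the controls. We show that their heat potentials either grow at a bounded
rate, which gives the exceptional fronts, or have an eikonal limit after a
suitable Laplace transform in time.

Section~\ref{STATEMENT} contains the assumptions and the precise results.
Section~\ref{STATE} relates the state system to the heat equation, and
Section~\ref{RAYS} collects the geometric and asymptotic tools. The two theorems
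are proved in Sections~\ref{EXISTENCE} and~\ref{NECESSARY}.

\section{Statement of the problem and results}\label{STATEMENT}

Throughout, smooth means $C^\infty$, and we assume that
\begin{align}
 &\Omega\subset\R^3\hbox{ is open, bounded, convex and smooth;}\label{hp1}\\
 &\omega\hbox{ is a nonempty smooth open set with }\ob\subset\Omega;\\
 &m\in L^\infty(\Omega),\quad m>0\hbox{ a.e.\ in }\omega,
   \quad m=0\hbox{ a.e.\ in }\Omega\setminus\omega;\\
 &\widehat\beta:\R\to[0,+\infty]\hbox{ is convex and l.s.c.},\quad
   \widehat\beta(0)=0,\quad
   (-1,1)\subset\{\widehat\beta<+\infty\}\subset[-1,1];\\
 &\pi:\R\to\R\hbox{ is Lipschitz continuous, and }0<\eps<1 .
\end{align}
The heater may be disconnected. We set $\beta:=\partial\widehat\beta$ and write
$\beta^\circ$ for its minimal section. The initial data satisfy
\begin{equation}\label{hp2}
 \theta_0\in H^1_0(\Omega),\quad \phi_0\in H^2(\Omega),\quad
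 \partial_n\phi_0=0\hbox{ on }\Gamma,\quad \beta^\circ(\phi_0)\in L^2(\Omega).
\end{equation}
With $\Sigma:=(0,T)\times\Gamma$, the state system is
\begin{align}
 &\dt\theta-\Delta\theta+\dt\phi=mu &&\hbox{a.e.\ in }Q,\label{prima}\\
 &\dt\phi-\Delta\phi+\xi+\pi(\phi)=\theta,\quad \xi\in\beta(\phi)
   &&\hbox{a.e.\ in }Q,\label{seconda}\\
 &\theta=0,\quad\partial_n\phi=0 &&\hbox{on }\Sigma,\\
 &\theta(0)=\theta_0,\quad\phi(0)=\phi_0 &&\hbox{in }\Omega .
\end{align}
By \cite[Theorems~2.1 and~2.2]{CGMR}, for every $u\in L^\infty(Q)$ there is a
unique solution $(\theta_u,\phi_u,\xi_u)$ with
$\theta_u,\phi_u\in H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega))$ and
$\xi_u\in L^2(Q)$, and $\phi_u$ is continuous in~$\overline Q$. Clearly
$|\phi_u|\le1$.

A \emph{target} is a pair of disjoint open sets $Q_+,Q_-\subset Q$, with time
sections $\Omega_\pm(t)$, whose \emph{front} $E:=Q\setminus(Q_+\cup Q_-)$, with
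time sections $E(t)$, satisfies
\begin{equation}\label{sharp}
 |E|=0\quad\hbox{and}\quad
 E(t)\subset\overline{\Omega_+(t)}\cap\overline{\Omega_-(t)}
 \quad\hbox{for every }t\in(0,T).
\end{equation}
No smoothness is required. We put $\sigma:=\pm1$ in $Q_\pm$.

\begin{definition}
A target is \emph{enforceable} if for every compact set $K\subset Q_+\cup Q_-$
there is $u\in L^\infty(Q)$ such that $\sigma\phi_u>\eps$ on~$K$.
\end{definition}

When $K$ exhausts $Q_+\cup Q_-$, the corresponding sets
$E_\eps(\phi_u)\cup\partial Q$ converge to $E\cup\partial Q$ both in Hausdorff
distance and in measure. If a target is not enforceable, there is one compact set
on which all controls fail, whatever their size.

We now describe the geometry at a fixed time $t$, which we often omit from the
notation. Let $F_*(t)$ be the union of those connected components of the compact
set
\[
 F(t):=E(t)\cup\Gamma
\]
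that meet $\ob$. The \emph{enlarged heater} is
\[
 A(t):=\ob\cup F_*(t).
\]
It is compact (Lemma~\ref{Split}). The connected components of
$\Ob\setminus A(t)$ are the \emph{chambers} at time~$t$.

\begin{definition}
Let $D$ be a chamber, and let $\psi:D\to\R$ be $1$-Lipschitz on every segment
contained in~$D$. A \emph{ray} of $\psi$ starting at $x$ is a segment
$[x,y)\subset D$ with $y\in A$ such that $\psi(x')=\psi(x)+|x'-x|$ for all
$x'\in[x,y)$. The \emph{ray condition} holds in $D$ if $\psi$ can be chosen so
that
\begin{itemize}
\item[(R1)] a ray starts at every point of $D$;
\item[(R2)] no ray meets $F$, except possibly at its starting point.
\end{itemize}
It holds \emph{at time $t$} if it holds in every chamber at that time.
\end{definition}

Here are the two main results. Assumptions \eqref{hp1}--\eqref{hp2} and
\eqref{sharp} are understood in all statements.

\begin{theorem}\label{Suff}
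If the ray condition holds at every time $t\in(0,T)$, the target is enforceable.
\end{theorem}

\begin{theorem}\label{Nec}
Let the target be enforceable, and let $D$ be a chamber at time $t_0\in(0,T)$ in
which the ray condition fails. Then, for every compact $K\subset D$, there are
$\tau>0$, a connected open set $G$ with $K\cap\Omega\subset G\subset D\cap\Omega$,
and a solution $h$ of $\dt h=\Delta h$ in $Z:=(t_0-\tau,t_0+\tau)\times G$ such
that
\begin{equation}\label{caloric}
 h>0\hbox{ in }Z\cap Q_+,\qquad h<0\hbox{ in }Z\cap Q_-,\qquad
 h=0\hbox{ on }Z\cap E .
\end{equation}
\end{theorem}

Solutions of the heat equation are real analytic in space. Hence \eqref{caloric}
is excluded by the following assumption:
\begin{equation}\label{NA}
 \begin{gathered}
 \hbox{for every $t$, each chamber that meets $E(t)$ contains a point of $E(t)$}\\
 \hbox{near which $E(t)$ is not the zero set of a real analytic function.}
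 \end{gathered}
\end{equation}
For instance, \eqref{NA} holds if every $E(t)$ is a nowhere analytic $C^1$
surface. Indeed, a $C^1$ surface on which a nontrivial analytic function vanishes
is analytic near a point where the order of vanishing is minimal.

\begin{corollary}\label{Iff}
A target satisfying \eqref{NA} is enforceable if and only if the ray condition
holds at every time.
\end{corollary}

The next statement, proved in Section~\ref{RAYS}, makes the condition explicit in
the basic configurations.

\begin{proposition}\label{Geom}
Fix $t\in(0,T)$.

$i)$ The ray condition holds in every chamber that does not meet $E(t)$. In
particular, it holds at time $t$ if $E(t)\subset A(t)$.

$ii)$ If $\omega$ is connected and the ray condition holds at time $t$, then
$E(t)\subset A(t)$.

$iii)$ The ray condition holds at time $t$ if for every $e\in E(t)$ there are two
points $y_\pm\in\ob\cap\Omega_\pm(t)$ with $|y_\pm-e|=\dist(y_\pm,E(t))$.
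\end{proposition}

\begin{corollary}\label{Conn}
If $\omega$ is connected, a target satisfying \eqref{NA} is enforceable if and only
if $E(t)\subset A(t)$ for every $t\in(0,T)$.
\end{corollary}

\begin{example}
Let $\Omega=\{|x|<6\}$ and $\omega=\{|x|<2\}\cup\{4<|x|<5\}$. Consider any
continuous motion of radial graphs in a small $C^2$ neighborhood of the sphere
$\{|x|=3\}$, with the solid inside. Part $iii)$ applies with $y_\pm$ at distance
$3/2$ from $e$ along the normal. So the motion is enforceable, however fast it is,
although the front never touches the heater. If either part of the heater is
removed, no such motion satisfying \eqref{NA} is enforceable.
\end{example}

\begin{example}\label{Exc}
Let $\Omega$ be a ball, let $h$ be its second radial Dirichlet eigenfunction, and
set $Q_\pm=(0,T)\times\{\pm h>0\}$. Let $\omega$ be a ball whose closure misses
the nodal sphere. The ray condition fails by part $ii)$, but the target is
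enforceable, as we check at the end of Section~\ref{STATE}. Thus \eqref{NA} cannot
be dropped from the corollaries.
\end{example}

In the proofs, $c$ stands for positive constants that may vary from one occurrence
to the next. They never depend on the control or on the parameters that are being
sent to zero or to infinity. A solution of $\dt h=\Delta h$ is called caloric, and
$\dist(\cdot,\emptyset)=+\infty$.

\section{The state system}\label{STATE}

For $f\in L^\infty(Q)$, let $z_f\in C^0(\overline Q)$ solve
$\dt z_f-\Delta z_f=f$ with zero initial and Dirichlet data. We compare the sign
of $\phi_u$ with that of $z_{mu}$. Set $w_u:=\theta_u-z_{mu}$. By \eqref{prima},
$R(t):=\int_0^tw_u$ solves
\[
 \dt R-\Delta R=\theta_0+\phi_0-\phi_u
\]
with zero initial and Dirichlet data. Since $|\phi_u|\le1$, maximal $L^4$
regularity \cite[Ch.~IV, Thm.~9.1]{LSU} gives
\begin{equation}\label{latent}
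 \|w_u\|_{L^4(Q)}\le c\quad\hbox{for every }u\in L^\infty(Q).
\end{equation}

\begin{lemma}\label{Amplify}
If $K\subset Q_+\cup Q_-$ is compact and $\sigma z_{mu}>0$ on $K$, then
$\sigma\phi_{Mu}>\eps$ on $K$ for all large~$M$.
\end{lemma}

\begin{proof}
It suffices to argue near one point $P\in K$, say $P\in Q_+$. Take a cylinder
$Z=I\times B\Subset Q$ around $P$ in which $z_{mu}\ge2a>0$. Fix $k\in(\eps,1)$ and
a smooth $\zeta\le k$ that equals $k$ near $P$ and $-1$ near $\partial Z$. Let
$v_M\ge0$ vanish on the parabolic boundary of $Z$ and solve
$\dt v_M-\Delta v_M=(w_{Mu}+Ma)^-$. By \eqref{latent}, the cube of the $L^3$ norm
of the right-hand side is at most $c/M$. As $3>5/2$, $v_M$ tends to zero
uniformly.

The function $y:=\zeta-v_M-\phi_{Mu}$ is nonpositive on the parabolic boundary.
Where $y>0$ we have $\phi_{Mu}<k$, hence $\xi_{Mu}\le\beta^\circ(k)$ and
\[
 \dt y-\Delta y\le c-(w_{Mu}+Ma)^--w_{Mu}-2Ma\le c-Ma .
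\]
For large $M$, testing by $y^+$ yields $y\le0$. So $\phi_{Mu}\ge k-v_M>\eps$
near~$P$.
\end{proof}

For the converse direction, call $(u_n)$ an \emph{enforcing sequence} if, on each
compact subset of $Q_+\cup Q_-$, $\sigma\phi_{u_n}>\eps$ for all large $n$. Every
enforceable target has one.

\begin{lemma}\label{Onesided}
Let $(u_n)$ be an enforcing sequence and $z_n:=z_{mu_n}$.

$i)$ For each compact $K\subset(Q_+\cup Q_-)\setminus((0,T)\times\ob)$ there is
$C_K$ such that $\sigma z_n\ge-C_K$ on $K$ for all large~$n$.

$ii)$ The sequence $(z_n)$ is unbounded in every neighborhood of every point
of~$E$.
\end{lemma}

\begin{proof}
$i)$ We need a mean value formula with a smooth nonnegative kernel. Let $H_R$ be
the Dirichlet heat kernel of the ball $B_R(0)$ with pole at the origin, extended
by zero to $\R\times\R^3$. Its outgoing flux density on the sphere is
$j_R(t)=R^{-4}j_1(t/R^2)$, where $j_1\ge0$ is smooth on $\R$ and vanishes for
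$t\le0$. Given $r>0$, take a probability density $\kappa\in C_c^\infty(0,r)$ and
set $H:=\int H_R\,\kappa(R)\,dR$. Then
\[
 (\dt-\Delta)H=\delta_0-\kappa(|x|)\,j_{|x|}(t),
\]
so $H$ is smooth off the origin. Let $\alpha(t)$ be smooth and nonincreasing,
equal to $1$ for $t\le r/2$ and to $0$ for $t\ge r$. We obtain
$(\dt-\Delta)(\alpha H)=\delta_0-\varrho$, where
$\varrho:=\alpha\,\kappa(|x|)j_{|x|}-\alpha'H$ is smooth, nonnegative and supported
in $[0,r]\times\overline B_r(0)$.

Since $z_n$ is caloric outside the heater, for small $r$ we have on $K$
\[
 z_n=\varrho*z_n
 =\varrho*\bigl(\dt\phi_{u_n}-\Delta\phi_{u_n}+\pi(\phi_{u_n})-w_{u_n}\bigr)
  +\varrho*\xi_{u_n},
\]
with convolution in space and time. The first term is bounded, by
$|\phi_{u_n}|\le1$ and \eqref{latent}. As $0\in\beta(0)$, we have
$\sigma\xi_{u_n}\ge0$ in a fixed neighborhood of $K$ for large $n$. This
proves~$i)$.

$ii)$ Otherwise, $\theta_{u_n}$ is bounded in $L^2$ near some $(t_0,e)\in E$.
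Testing \eqref{seconda} by $\zeta^2\phi_{u_n}$, with a cutoff $\zeta$, bounds
$\phi_{u_n}$ in $L^2(I;H^1(B))$ for an interval $I$ around $t_0$ and a ball $B$
around~$e$. Since $|E|=0$, a weak limit $\phi$ satisfies $\sigma\phi\ge\eps$ a.e.
By \eqref{sharp} and the openness of $Q_\pm$, the ball $B$ meets both
$\Omega_+(t)$ and $\Omega_-(t)$ for $t$ near $t_0$. For almost every such $t$, the
function $\phi(t)\in H^1(B)$ takes both signs and omits $(-\eps,\eps)$, which is
impossible.
\end{proof}

The following version of Runge's theorem (compare \cite{Jones,EGP}) explains why
the heater can be enlarged.

\begin{lemma}\label{Runge}
Let $K\subset Q$ be compact, $I\subset(0,T)$ an open interval, and
$U\subset\Omega$ an open set all of whose components meet $\omega$. Suppose that
$K\cap(I\times U)=\emptyset$ and that $f\in L^\infty(Q)$ vanishes outside
$I\times(\omega\cup U)$. Then $z_f$ is a uniform limit on $K$ of functions
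$z_{mu}$ with $u\in L^\infty(Q)$.
\end{lemma}

\begin{proof}
Let $\mu$ be a finite signed measure on $K$ that annihilates all the $z_{mu}$. Its
backward heat potential $p\in L^1(Q)$ satisfies $\int z_g\,d\mu=\int_Qgp$ for all
$g\in L^\infty(Q)$. Hence $p=0$ a.e.\ in $(0,T)\times\omega$. In $I\times U$, $p$
solves the backward heat equation, so it is analytic in space and vanishes there
too. Thus $\int z_f\,d\mu=0$, and the Hahn--Banach theorem applies.
\end{proof}

In Example~\ref{Exc}, given $K$, choose $I=(0,t_1)$ with $t_1$ smaller than all
times occurring in $K$, $U=\Omega$ and $f=1_I\,h$. On $K$, $z_f$ is $h$ times a
positive function of time. Lemmas~\ref{Runge} and~\ref{Amplify} then show that the
target is enforceable.

\section{Rays and the eikonal limit}\label{RAYS}

Time is fixed in this section.

\begin{lemma}\label{Split}
The set $F_*$ is compact. For every $\delta>0$, $F$ is the disjoint union of
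compact sets $F_0$ and $F_1$ with
\[
 F_0\cap A=\emptyset\quad\hbox{and}\quad
 F_*\subset F_1\subset\{\dist(\cdot,F_*)<\delta\}.
\]
\end{lemma}

\begin{proof}
A component of the compact set $F$ is the intersection of the relatively open and
closed subsets of $F$ that contain it. By compactness, $F\setminus F_*$ is
therefore the union of the relatively open and closed subsets of $F$ that miss
$\ob$. In particular $F_*$ is closed. Finitely many of these subsets cover
$F\cap\{\dist(\cdot,F_*)\ge\delta\}$, and we let $F_0$ be their union.
\end{proof}

The wall $\Gamma$ is connected, so it lies in $F_0$ or in $F_1$. If a chamber
meets $\Gamma$, then $A\subset\Omega$. By convexity, \emph{a ray never meets
$\Gamma$ after its starting point}. We also use the following consequence of the
triangle inequality, which we call \emph{alignment}. If a function is
$1$-Lipschitz near $e$ and grows with unit slope along $[x,e]$ and then along
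$[e,y]$, the two segments have the same direction.

\begin{proof}[Proof of Proposition~\ref{Geom}]
For $i)$, take $\psi=-\dist(\cdot,A)$.

For $iii)$, we may assume $E(t)\ne\emptyset$, and we take
\[
 \psi(x):=\max_{y\in\ob}\bigl(\dist(y,E(t))-|x-y|\bigr).
\]
The segment from $x$ to a maximizer, stopped when it first meets $A$, is a ray. At
$e\in E(t)\setminus A$ we have $\psi(e)=0$, and $y_\pm$ are maximizers. Since
$(e,y_\pm]\subset\Omega_\pm$, two rays start at $e$ in different directions. By
alignment, no ray passes through~$e$.

For $ii)$, suppose that $e\in E(t)\setminus A$. Choose $F_0,F_1$ with $e\in F_0$,
and $0<r<\dist(F_0,F_1)$. The function $\sigma\min\{1,\dist(\cdot,F_0)/r\}$, taken
modulo $2$, extends to a continuous map $\Ob\to\R/2\mathbb Z$, equal to $0$ on
$F_0$ and to $1$ on $F_1$. As $\Ob$ is convex, this map has a continuous lift
$\Phi:\Ob\to\R$ with $\Phi(e)=0$. The zeros of $\Phi$ lie in $F_0$. By
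\eqref{sharp}, there are $x_\pm\in\Omega_\pm\setminus A$ near $e$ with
$\pm\Phi(x_\pm)>0$. Now $A$ is connected. Its union with two rays starting at
$x_\pm$ is thus connected, and it misses $F_0$ by (R2). But $\Phi$ changes sign on
this set, a contradiction.
\end{proof}

For a bounded smooth open set $G$, let $d_G$ be the geodesic distance in
$\overline G$. Shortest paths exist in each component, and they are straight as
long as they stay in $G$. Moreover, $d_G(x,y)/|x-y|\to1$ uniformly as $|x-y|\to0$.
The next lemma belongs to the circle of ideas of \cite{Var,EI}. We prove it because
we shall have no information on the boundary values on~$\Gamma_1$.

\begin{lemma}\label{Eik}
Let $G\subset\R^3$ be bounded, open, connected and smooth, and let $\partial G$ be
the disjoint union of closed sets $\Gamma_0$ and $\Gamma_1$. Let
$\lambda_k\to\infty$, and let $v_k\in C^0(G\cup\Gamma_0)$ satisfy
\[
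 v_k>0\hbox{ and }\Delta v_k=q_kv_k\hbox{ in }G,\qquad v_k=0\hbox{ on }\Gamma_0,
 \qquad q_k/\lambda_k^2\to1\hbox{ uniformly in }G .
\]
Then, for large $k$,
\begin{equation}\label{grad}
 |\nabla\ln v_k|\le c\bigl(\lambda_k+1/\dist(\cdot,\partial G)\bigr).
\end{equation}
If $\lambda_k^{-1}\ln v_k$ is bounded at one point, a subsequence converges
locally uniformly in $G$. The limit extends to a function $\psi$ on $\overline G$
that is $1$-Lipschitz for $d_G$ and satisfies
\begin{equation}\label{lax}
 \psi(x)=\max_{y\in\Gamma_1}\bigl(\psi(y)-d_G(x,y)\bigr)
 \quad\hbox{for every }x\in\overline G .
\end{equation}
\end{lemma}

\begin{proof}
Harnack's inequality and the interior gradient estimate, on balls of radius
$\frac12\min\{1/\lambda_k,\dist(x,\partial G)\}$, give \eqref{grad}. The
convergent subsequence follows. Write $\mu_k^2\le q_k\le\nu_k^2$ with
$\mu_k/\lambda_k\to1$ and $\nu_k/\lambda_k\to1$. If $\overline B_r(x)\subset G$,
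the mean $M_k(x,r)$ of $v_k$ over $\partial B_r(x)$ satisfies
\begin{equation}\label{means}
 \frac{\sinh\mu_kr}{\mu_kr}\,v_k(x)\le M_k(x,r)
 \le\frac{\sinh\nu_kr}{\nu_kr}\,v_k(x).
\end{equation}
The second inequality gives $\max_{\partial B_r(x)}\psi\le\psi(x)+r$. So $\psi$ is
$1$-Lipschitz for $d_G$ and extends to~$\overline G$.

Extend $v_k$ by zero outside $G$. Then $\Delta v_k\ge\mu_k^2v_k$ in
$\R^3\setminus\Gamma_1$, and the first inequality in \eqref{means} holds for all
$r<\dist(x,\Gamma_1)$. To use it, we bound $v_k$ near a point $y\in\Gamma_0$. Fix a
small $\rho>0$ and integrate \eqref{grad} along the normals up to distance $\rho$
from the boundary. For large $k$ this gives
\[
 v_k\le\bigl(\rho/\dist(\cdot,\partial G)\bigr)^{c_1}e^{\lambda_k(\psi(y)+c\rho)}
 \quad\hbox{in }G\cap B_\rho(y),
\]
where $c_1$ is the constant in \eqref{grad}. For every $p>0$, the supremum of a
nonnegative subharmonic function on $B_{\rho/2}$ is at most a constant times its
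$L^p$ mean on $B_\rho$ \cite[Thm.~4.1]{HL}. With $p=1/(2c_1)$ we find
$v_k\le c\,e^{\lambda_k(\psi(y)+c\rho)}$ in $B_{\rho/2}(y)$. As $\rho$ is
arbitrary, the first inequality in \eqref{means} yields
\[
 \max_{\overline G\cap\partial B_r(x)}\psi\ge\psi(x)+r
 \quad\hbox{if }0<r<\dist(x,\Gamma_1),
\]
first for $x\in G$ and then, by continuity, for $x\in\Gamma_0$.

Starting from $x\in\overline G$, repeat this step with a fixed small $r$. Since
$\psi$ is bounded, after $N\ge0$ steps we reach a point $x'$ within distance $r$
of $\Gamma_1$, and
$\psi(x')-\psi(x)\ge Nr\ge(1-o(1))\,d_G(x,x')$. Letting $r\to0$ proves the
inequality $\le$ in \eqref{lax}. The other one is the Lipschitz bound.
\end{proof}

In particular we recover Varadhan's formula. If $g_\lambda$ is the Dirichlet Green
function of $\lambda^2-\Delta$ in a bounded smooth open set $G$, and $y\in G$, then
\begin{equation}\label{varadhan}
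 \lambda^{-1}\ln g_\lambda(\cdot,y)\to-d_G(\cdot,y)
 \quad\hbox{locally uniformly in }G\setminus\{y\}\hbox{ as }\lambda\to\infty .
\end{equation}
Both sides equal $-\infty$ outside the component of $y$. Near $y$,
\eqref{varadhan} follows by comparison with the Green function of a ball and with
the fundamental solution. One then applies Lemma~\ref{Eik} to the component of $y$
minus a small closed ball around $y$, taking its sphere as~$\Gamma_1$.

\section{Existence of enforcing controls}\label{EXISTENCE}

We first solve a stationary problem.

\begin{proposition}\label{Static}
Let the ray condition hold at a time $t$, and let
$K\subset\Omega_+(t)\cup\Omega_-(t)$ be compact. Then there are a constant $C$ and
an open set $U\subset\Omega\setminus K$, all of whose components meet $\omega$,
with the following property. For every large $\lambda$ there is
$h_\lambda\in C^\infty(\Ob)$, vanishing on $\Gamma$, such that
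\[
 \Delta h_\lambda=\lambda^2h_\lambda\hbox{ in }\Omega\setminus(\omega\cup U),\qquad
 |h_\lambda|\le e^{C\lambda}\hbox{ in }\Omega,\qquad
 \sigma h_\lambda\ge e^{-C\lambda}\hbox{ on }K .
\]
\end{proposition}

\begin{proof}
The functions given by the ray condition in the various chambers form a continuous
function $\psi$ on $\Ob\setminus A$. Take $0<\delta<\dist(K,F)$ and $F_0,F_1$ as in
Lemma~\ref{Split}, and set
\[
 U:=\{x\in\Omega:\ \dist(x,F_*)<\delta\}.
\]
By convexity, the $\delta$-neighborhood in $\Omega$ of each component of $F_*$ is
connected, and it meets $\omega$. So $U$ is as required. Choose an open set
$O\supset F_1$ whose closure misses $F_0$ and lies in
$\{\dist(\cdot,F_*)<\delta\}$. Define
\[
 X:=\Ob\setminus(\omega\cup O),\qquad
 X_\eta:=\{x\in\Ob:\ \dist(x,X)\le\eta\}.
\]
For small $\eta$, the set $X_\eta$ stays at a fixed positive distance from~$F_1$.

\step{The loss at the front}
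Fix $r>0$ with $3r<\dist(F_0,A\cup K)$. There is $\gamma>0$ such that
\begin{equation}\label{loss}
 \psi(e)-\psi(x)\le r-\gamma
 \quad\hbox{whenever }e\in F_0,\ x\in\Ob,\ |x-e|=r .
\end{equation}
Otherwise, by compactness, $\psi$ would grow with unit slope along such a segment
$[x,e]$. By (R1) and alignment, this segment would extend to a ray through $e$,
against~(R2).

\step{Extension into the heater}
Let $\nu$ be the gradient of the signed distance to $\partial\omega$ (positive
outside $\omega$), multiplied by a smooth cutoff with values in $[0,1]$. The
cutoff equals $1$ near $\partial\omega$, and it is supported in $\Omega$, in a
tubular neighborhood of $\partial\omega$ of width less than $r$. For a small fixed
$\eta_0$, we have $x+s\nu(x)\in\Ob\setminus A$ whenever $x\in X_\eta$ and
$0<2\eta\le s\le2\eta_0$. Hence
\[
 \psi_\eta(x):=\psi(x+2\eta\nu(x)),\qquad x\in X_\eta,
\]
is well defined and locally $(1+c\eta)$-Lipschitz. Comparison with $s=2\eta_0$
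shows that it is bounded independently of $\eta$. Moreover,
$|\psi_\eta-\psi|\le2\eta$ on $X\setminus\ob$, and $\psi_\eta=\psi$ within
distance $r$ of~$F_0$.

Either $X$ contains a neighborhood of $\Gamma$ in $\Ob$, or
$X_\eta\subset\Omega$. In both cases there is a smooth open set $G$ with
$X_{\eta/2}\cap\Omega\subset G\subset X_\eta\cap\Omega$.

\step{Choice of the poles}
Let $x\in K\cap X$. A path in $\overline G$ from $x$ to a point $y$ of the opposite
phase meets $F_0$ at some $e$, after crossing $\partial B_r(e)$. If $l$ is its
length, \eqref{loss} gives $\psi_\eta(y)-\psi_\eta(x)\le(1+c\eta)l-\gamma$. Divide
by $1+c\eta$ and use the bound on $\psi_\eta$. It follows that
\begin{equation}\label{wrong}
 \psi_\eta(y)-d_G(x,y)\le\psi_\eta(x)-\gamma+c\eta
 \quad\hbox{for all }y\in G\hbox{ with }\sigma(y)=-\sigma(x).
\end{equation}
On the other hand, put $Y:=\ob\cup\overline O$, so that $A\subset Y$ and
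$Y\cap F_0=\emptyset$. If $x\in Y$, let $x':=x$. Otherwise follow a ray from $x$ to
the first point $x'$ of $Y$. The segment $[x,x']$ lies in $X$, and it misses $F$ by
(R2) and because $X\cap F=F_0$. Choosing $y\in\omega\cup O$ very close to $x'$, we
get
\begin{equation}\label{right}
 \psi_\eta(y)-d_G(x,y)\ge\psi_\eta(x)-c\eta
 \quad\hbox{for some }y\in G\setminus X\hbox{ with }\sigma(y)=\sigma(x).
\end{equation}

Now fix $\eta$ so small that both terms $c\eta$ are less than $\gamma/3$. By
\eqref{wrong}, \eqref{right} and compactness, there are finitely many points
$y_i\in G\setminus(X\cup F)$ such that
\begin{equation}\label{gap}
 \max_{\sigma(y_i)=\sigma(x)}\bigl(\psi_\eta(y_i)-d_G(x,y_i)\bigr)
 >\max_{\sigma(y_i)=-\sigma(x)}\bigl(\psi_\eta(y_i)-d_G(x,y_i)\bigr)
\end{equation}
for all $x\in K\cap X$, an empty maximum being $-\infty$. By continuity,
\eqref{gap} persists on $K\cap X_\kappa$ for some $\kappa\in(0,\eta/2)$, and we may
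suppose that $X_\kappa$ contains no $y_i$. With the Green function of $G$, set
\[
 h^0_\lambda:=\sum_i\sigma(y_i)\,e^{\lambda\psi_\eta(y_i)}g_\lambda(\cdot,y_i).
\]
In $X_\kappa$ this is a smooth solution of $\Delta h=\lambda^2h$, which vanishes on
$\Gamma\cap X_\kappa$ and is bounded by $e^{C\lambda}$. By \eqref{varadhan} and
\eqref{gap}, $\sigma h_\lambda^0\ge e^{-C\lambda}$ on $K\cap X_\kappa$ for large
$\lambda$. Finally, take a smooth $\zeta:\Ob\to[0,1]$ that equals $1$ near $X$ and
is supported in $X_{\kappa/2}$, and $\chi\in C_c^\infty(\Omega)$ with $\chi=\sigma$
on $K$. Since $\Omega\setminus(\omega\cup U)\subset X$, the function
$h_\lambda:=\zeta h_\lambda^0+(1-\zeta)\chi$ has the stated properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Suff}]
Let $K\subset Q_+\cup Q_-$ be compact. By Lemma~\ref{Amplify}, it is enough to
find $u$ with $\sigma z_{mu}>0$ on $K$. We superpose exponentially growing
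solutions, each of which overtakes the previous ones.

Every $s\in(0,T)$ has a compact neighborhood $J$ such that the projection of
$K\cap Q_\pm\cap(J\times\Omega)$ on $\Omega$ is a compact subset of
$\Omega_\pm(s)$. Hence there are times $0<t_0<\dots<t_N<T$ with
$K\subset(t_1,t_N)\times\Omega$ and, for $1\le j<N$, times $s_j$ and compact sets
$K_j\subset\Omega_+(s_j)\cup\Omega_-(s_j)$ such that
\[
 (t,x)\in K,\quad t_{j-1}\le t\le t_{j+1}
 \quad\Longrightarrow\quad x\in K_j,\quad\sigma(t,x)=\sigma(s_j,x).
\]
Suppose that $\sigma z_{mu}>0$ on $K\cap\{t\le t_j\}$ for some $u$. For $j=1$ this
is vacuous. Apply Proposition~\ref{Static} to $s_j$ and $K_j$, and set
\[
 I:=(t_{j-1},t_{j+1}),\qquad t':=\tfrac12(t_{j-1}+t_j),\qquad
 f:=1_I(t)\,e^{\lambda^2(t-t')}(\lambda^2-\Delta)h_\lambda .
\]
Then $z_f=0$ for $t\le t_{j-1}$, while for $t\in\overline I$
\[
 z_f(t)=e^{\lambda^2(t-t')}h_\lambda
  -e^{-\lambda^2(t'-t_{j-1})}e^{(t-t_{j-1})\Delta}h_\lambda ,
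\]
where $e^{t\Delta}$ is the Dirichlet heat semigroup. As $\lambda\to\infty$, the
last term tends to zero uniformly, since $|h_\lambda|\le e^{C\lambda}$. The first
term has the sign $\sigma$ on $K\cap\{t\in\overline I\}$, and its modulus tends to
infinity uniformly on $K\cap\{t_j\le t\le t_{j+1}\}$. So
$\sigma(z_{mu}+z_f)>0$ on $K\cap\{t\le t_{j+1}\}$ for a large $\lambda$. By
Lemma~\ref{Runge}, the same is true with $z_f$ replaced by some $z_{mu'}$.
Induction on $j$ completes the proof.
\end{proof}

\section{Necessary conditions}\label{NECESSARY}

This section proves Theorem~\ref{Nec}. We use two classical facts. The first is
Harnack's inequality in the form of \cite{Moser}. If $y\ge0$ is caloric in an open
cylinder with connected base, then on each compact subcylinder
\begin{equation}\label{harnack}
 y(t,x)\ge e^{-c/(t-t')}\,y(t',x')\quad\hbox{for }t'<t .
\end{equation}
The second is the observability inequality of \cite{LR,FI}, combined with
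parabolic smoothing. Let $G$ be bounded, smooth and connected, let $O\subset G$ be
open and nonempty, and let $\tau>0$. Every solution of the homogeneous Dirichlet
problem for the heat equation in $G$, with initial value in $L^2(G)$, satisfies
\begin{equation}\label{obs}
 \sup_{t\ge\tau}\|y(t)\|_{L^\infty(G)}\le c\,\|y\|_{L^2((0,\tau)\times O)} .
\end{equation}

Fix an enforcing sequence $(u_n)$ and set $z_n:=z_{mu_n}$. The sets $\Omega_\pm$,
$F$ and $A$ refer to the time $t_0$. By Proposition~\ref{Geom}~$i)$, there is a
point $e_0\in D\cap E(t_0)$.

\step{Exhaustion of the chamber}
For small $\delta>0$, take $F_0,F_1$ from Lemma~\ref{Split}. Choose a smooth
function $\chi$ that equals $1$ near $\ob\cup F_1$ and vanishes near $F_0$ and on
$\{\dist(\cdot,A)\ge\delta\}$. Let $s\in(0,1)$ be a regular value of $\chi$, and
let $G_\delta$ be the component of $\Omega\cap\{\chi<s\}$ that contains $e_0$. The
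level set $\{\chi=s\}$ misses $F$. Hence $G_\delta$ is smooth,
$\overline G_\delta\subset D$, and $\partial G_\delta$ consists of two compact sets
\[
 \Gamma_+\subset\Omega_+\quad\hbox{and}\quad\Gamma_-\subset\Omega_-
\]
together with, possibly, the whole of $\Gamma$. The set $\Gamma_+\cup\Gamma_-$ is
nonempty and lies within distance $\delta$ of $A$. Every compact $K\subset D$
satisfies $K\cap\Omega\subset G_\delta$ for small $\delta$. To see this, cover $K$
and join it to $e_0$ by finitely many balls whose closures miss $A$, and use the
convexity of~$\Omega$.

Fix $G=G_\delta$ for the moment. Choose $\rho,\tau_0>0$ so small that the
$2\rho$-neighborhood $\mathcal N$ of $\Gamma_+\cup\Gamma_-$ is tubular, that
$\overline{\mathcal N}\cap\ob=\emptyset$, and that
$[t_0-3\tau_0,t_0+3\tau_0]\times\overline{\mathcal N}\subset Q_+\cup Q_-$. By
Lemma~\ref{Onesided}, there is $C_0\ge1$ such that, for large $n$,
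\begin{equation}\label{collar}
 \sigma z_n+C_0\hbox{ is nonnegative and caloric in }
 (t_0-3\tau_0,t_0+3\tau_0)\times\mathcal N .
\end{equation}
Define the nondecreasing functions
\[
 N_n(t):=1+\max_{[t_0-\tau_0,t]\times\overline G}|z_n|,
 \qquad |t-t_0|\le\tau_0 .
\]
We call $G$ \emph{slow} if $N_n(t_0+\tau)/N_n(t_0-\tau)$ is bounded in $n$ for some
$\tau\in(0,\tau_0)$, and \emph{fast} otherwise.

\begin{proposition}\label{Slow}
If $G$ is slow, there is a caloric function $h$ that satisfies \eqref{caloric} in
$(t_0-\tau,t_0+\tau)\times G$ for some $\tau>0$.
\end{proposition}

\begin{proof}
Let $\tau$ be as in the definition. Pick a point $x_i\in G$ in each component of
$\mathcal N$ and set $b_n:=1+\sum_i|z_n(t_0,x_i)|$. Let $\mathcal N'$ be the
$\rho$-neighborhood of $\Gamma_+\cup\Gamma_-$, and let
$J:=(t_0-2\tau_0,t_0-\tau)$. By \eqref{collar} and \eqref{harnack},
$|z_n|\le cb_n$ in $J\times\mathcal N'$.

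In $J\times G$, subtract from $z_n$ the caloric function with the same lateral
values and zero initial value. This function is bounded by $cb_n$, and \eqref{obs}
applies to the difference with $O=\mathcal N'\cap G$. We obtain
$N_n(t_0-\tau)\le cb_n$, and therefore $N_n(t_0+\tau)\le cb_n$.

Since $e_0\in G$, Lemma~\ref{Onesided}~$ii)$ shows that $b_n\to\infty$ along a
subsequence. Along a further one, $z_n/b_n$ converges locally uniformly in
$(t_0-\tau,t_0+\tau)\times G$ to a caloric function $h$ with
$\sum_i|h(t_0,x_i)|=1$. By Lemma~\ref{Onesided}~$i)$, $\sigma h\ge0$ off $E$, so
$h=0$ on $E$ by \eqref{sharp}. Reduce $\tau$ so that no $h(t,\cdot)$ vanishes
identically. If $h(t,x)=0$ at a point of $Q_+\cup Q_-$, the strong maximum
principle gives $h(t,\cdot)=0$ near $x$, which contradicts analyticity in space.
\end{proof}

\begin{proposition}\label{Fast}
If $G$ is fast, there are functions $\psi_\pm$ on $\overline G$, $1$-Lipschitz for
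$d_G$, such that
\begin{equation}\label{pair}
 \psi_\pm(x)=\max_{y\in\Gamma_\pm}\bigl(\psi_\pm(y)-d_G(x,y)\bigr)
 \hbox{ in }\overline G,\qquad
 \sigma(\psi_+-\psi_-)\ge0\hbox{ in }\overline G\setminus F .
\end{equation}
\end{proposition}

\begin{proof}
Let $K_k$, $k\ge2$, be increasing compact sets whose union is $G\setminus F$.
Choose $\tau_k\in(0,\tau_0)$ with
$[t_0-\tau_k,t_0+\tau_k]\times K_k\subset Q_+\cup Q_-$. Let $C_k\ge C_0$ be a
constant given for this set by Lemma~\ref{Onesided}~$i)$. For each $k$ we select
an index $n$, a rate $\lambda$ and a time window. Constants $c$ do not depend
on~$k$.

\step{Selection of a growth rate}
Put $\eta:=1/k$ and $q:=(1+\eta)^{-1/2}$, and define for $j\ge0$
\[
 l_j:=(1-q)\tau_kq^j,\qquad s_0:=t_0-l_0/2,\qquad s_{j+1}:=s_j+l_j .
\]
All the $s_j$ lie in $[t_0-\tau_k,t_0+\tau_k]$. Let $f:=\ln N_n\ge0$ and
$p_j:=(f(s_{j+1})-f(s_j))/l_j$. Since $G$ is fast, $p_0$ can be made arbitrarily
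large, with $n$ arbitrarily large. If $p_{j+1}>(1+\eta)p_j$ for all $j$, the
increments $p_jl_j$ tend to infinity, although $f$ is bounded. So there is a first
$j$ with $p_{j+1}\le(1+\eta)p_j$. Set
\[
 \lambda:=\sqrt{p_j},\qquad a:=s_j,\qquad t_*:=s_{j+1},\qquad b:=s_{j+2}.
\]
Then $\lambda\ge q^{-j}\sqrt{p_0}$, so $\lambda l_{j+1}\ge ql_0\sqrt{p_0}$. We can
thus fix $n$ so that \eqref{collar} and the bound with $C_k$ hold for $z:=z_n$, and
\[
 \lambda\ge k+C_k,\qquad \eta\lambda l_{j+1}\ge2k .
\]
Let $g$ be the continuous function with $g(t_*)=f(t_*)$ whose slope is
$(1-\eta)\lambda^2$ before $t_*$ and $(1+2\eta)\lambda^2$ after $t_*$. By
construction,
\begin{equation}\label{window}
 f(a)-g(a)\le-2k\lambda,\qquad f(b)-g(b)\le-2k\lambda,\qquad
 f(t_*)-f(a)\ge2k\lambda,
\end{equation}
and $t_*+2/\lambda\le b$.

\step{The Laplace transforms}
Let $h_\pm\ge0$ be the bounded caloric function in $(a,\infty)\times G$ with zero
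initial value, with lateral value $(\pm z)^+$ on $(a,b)\times\Gamma_\pm$, and with
zero lateral value elsewhere. The maximum principle and \eqref{collar} give
\begin{equation}\label{decomp}
 |z-h_++h_-|\le e^{f(a)}+C_0\hbox{ in }(a,b)\times G,\qquad
 h_\pm\le e^{f(b)}\hbox{ in }(a,\infty)\times G .
\end{equation}
Define
\[
 v_\pm(x):=\lambda^2\int_a^\infty e^{-g(t)}h_\pm(t,x)\,dt .
\]
This function vanishes continuously on $\partial G\setminus\Gamma_\pm$. An
integration by parts gives $\Delta v_\pm=\lambda^2\int_a^\infty g'e^{-g}h_\pm\,dt$.
Since $h_\pm\ge0$, we deduce
\begin{equation}\label{almost}
 (1-\eta)\lambda^2v_\pm\le\Delta v_\pm\le(1+2\eta)\lambda^2v_\pm .
\end{equation}
Note that $\lambda^2\int_s^\infty e^{-g}\le2e^{-g(s)}$ for every $s$. Splitting the
integral at $b$ and using \eqref{window} and \eqref{decomp}, we find on $K_k$
\begin{equation}\label{signs}
 \sigma(v_+-v_-)\ge-2\bigl(e^{f(a)}+2C_k\bigr)e^{-g(a)}-2e^{f(b)-g(b)}
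 \ge-e^{-k\lambda}.
\end{equation}

\step{A lower bound}
We show that the error in \eqref{signs} is negligible. As $f(t_*)>f(a)$, the
maximum principle provides $t'\in(a,t_*]$ and $y\in\Gamma_+\cup\Gamma_-$ with
$|z(t',y)|=e^{f(t_*)}-1$. This number exceeds $C_0$, so it equals $\sigma z(t',y)$.
Let $x\in G$ be the point at distance $\rho$ from $y$ on the normal. For
$1/\lambda<t-t'<2/\lambda$, we infer from \eqref{harnack}, \eqref{collar} and
\eqref{decomp} that
\[
 (h_++h_-)(t,x)\ge e^{f(t_*)-c\lambda}-e^{f(a)}-2C_0
 \ge\tfrac12\,e^{f(t_*)-c\lambda}.
\]
The last inequality holds for large $k$, by \eqref{window}. At these times
$g(t)\le f(t_*)+4\lambda$. Hence $v:=v_++v_-$ satisfies $v(x)\ge e^{-c\lambda}$. By
\eqref{almost}, $v$ is positive in $G$ and obeys \eqref{grad}. So
$v\ge e^{-c\lambda}$ on each compact subset of $G$, with $c$ depending on the
subset.

Together with \eqref{signs}, this shows that $v_\pm\ge v/4$ at each fixed point of
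$G\cap\Omega_\pm$ for large $k$. Both of these sets are nonempty, since $e_0\in G$.
Therefore $v_+$ and $v_-$ are positive in $G$, and each of the functions
$\lambda^{-1}\ln(v_\pm/v(e_0))$ is bounded at one point as $k\to\infty$.
Lemma~\ref{Eik}, applied with $\Gamma_1=\Gamma_\pm$, gives limits $\psi_\pm$ along
a common subsequence. The inequalities $v_\pm\ge v/4$ give the sign condition in
\eqref{pair}, first in $G\setminus F$ and then on $\Gamma_\pm$ by continuity.
\end{proof}

The sign condition would say nothing about the front in a region where
$\psi_+=\psi_-$. We now exclude such cancellations.

\begin{lemma}\label{Strict}
If $\psi_\pm$ are as in Proposition~\ref{Fast}, then $\sigma(\psi_+-\psi_-)>0$ in
$\overline G\setminus F$. Every $x\in G\cap\Omega_\pm$ is joined to
$\Gamma_+\cup\Gamma_-$ by a segment in $\overline G\cap\overline{\Omega_\pm}$ along
which $\max\{\psi_+,\psi_-\}$ grows with unit slope.
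\end{lemma}

\begin{proof}
By \eqref{pair}, from each point there is a shortest path to a point of
$\Gamma_\pm$ along which $\psi_\pm$ grows with unit slope. Call it a $\pm$~path. If
it starts in $\Omega$, it never meets $\Gamma$. Indeed, if
$\Gamma\subset\partial G$, then $\overline G$ coincides near $\Gamma$ with the
convex set $\Ob$. The path would be straight at its first contact with $\Gamma$,
and so it would leave~$\Ob$.

Let $\mathcal T:=\{x\in\overline G\setminus F:\ \psi_+(x)=\psi_-(x)\}$, and suppose
that $x\in\mathcal T$, say $x\in\Omega_+$. Along a $-$~path from $x$ we have
$\psi_+\le\psi_-$, because $\psi_+$ is $1$-Lipschitz. This path ends in $\Omega_-$,
so it first leaves $\Omega_+$ at a point $e\in G\cap E(t_0)$. By \eqref{pair},
$\psi_+=\psi_-$ along the path up to $e$, so both functions grow with unit slope
there. By alignment, a $+$~path from $e$ starts in the same direction as the
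remaining part of the $-$~path. The two follow the same segment until it first
meets $\partial G$, at a point $x'\in\Gamma_+\cup\Gamma_-$. Then
$x'\in\mathcal T$ and $\psi_+(x')>\psi_+(x)$. The case $x\in\Omega_-$ is symmetric.
Thus $\mathcal T\cap(\Gamma_+\cup\Gamma_-)$ is a nonempty compact set on which
$\psi_+$ has no maximum. This is absurd, so $\mathcal T$ is empty.

For $x\in G\cap\Omega_+$, take the part of a $+$~path up to its first point on
$\partial G$. On this segment $\psi_+-\psi_-$ is nondecreasing, hence positive. So
the segment misses $\Omega_-$, and it lies in $\overline{\Omega_+}$ by
\eqref{sharp}. The other sign is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Nec}]
We show that the ray condition holds in $D$ if $G_\delta$ is fast along a sequence
$\delta\to0$. Under the hypothesis of the theorem, $G_\delta$ is then slow for all
small $\delta$, and Proposition~\ref{Slow} gives the conclusion.

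For each $\delta$ in such a sequence, let $\psi^\delta$ be $\max\{\psi_+,\psi_-\}$
minus its value at $e_0$. It is $1$-Lipschitz on segments in $\overline G_\delta$.
A subsequence converges uniformly on compact subsets of $D$ to a function $\psi$
that is $1$-Lipschitz on segments in~$D$.

Let $x\in D\cap\overline{\Omega_\pm}$. Approximate it by points of
$G_\delta\cap\Omega_\pm$ and take the segments given by Lemma~\ref{Strict}. Their
endpoints lie within distance $\delta$ of $A$. A limit segment, stopped when it
first meets $A$, is a ray of $\psi$ that starts at $x$ and lies in
$\overline{\Omega_\pm}$. Since
$\Ob=\overline{\Omega_+}\cup\overline{\Omega_-}$ by \eqref{sharp}, (R1) follows.

Suppose finally that some ray $[x,y)$ contains a point $e\in F$ with $e\ne x$. Then
$e\notin\Gamma$, so $e\in E(t_0)\subset\overline{\Omega_+}\cap\overline{\Omega_-}$.
We have just found a ray from $e$ in $\overline{\Omega_+}$ and another one in
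$\overline{\Omega_-}$. By alignment both equal $[e,y)$, whence
\[
 [e,y]\subset\overline{\Omega_+}\cap\overline{\Omega_-}\subset F .
\]
As $y\in A=\ob\cup F_*$, the component of $F$ that contains $e$ meets $\ob$. So
$e\in A$, which contradicts $e\in D$. This proves (R2), and the theorem.
\end{proof}

\end{document}
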